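# Decomposition and Complexity of the Isotonic Regression with Partially Ordered Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feelders showed that the isotonic regression of real data can be computed separately on each connected component of the violation graph. We ask what this requires of the labels when they are only partially ordered. For a finite label set with connected Hasse diagram, and distance in that diagram as the loss, we show that the set of solutions always decomposes if and only if the labels form a modular lattice. If there is a least and a greatest label, the same condition decides the complexity: the problem is polynomial for modular lattices and NP-hard for every other fixed label set. We also settle the decomposition for arbitrary losses on finite label sets and for least squares under a cone order. For subspace labels with unit weights, the minimum distance is the noncommutative rank of a matrix supported on the violation graph.

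## 1 Introduction

Feelders [4] proved that the least squares isotonic regression of real data decomposes over the connected components of the violation graph. In particular, a point that takes part in no violation keeps its value. The proof compares averages of lower sets, so it relies on the data being numbers. The violation graph itself needs only a partial order on the labels, which could be sets of tags, rankings, partitions or vectors. For which labels does the decomposition survive?

We answer this for every finite label set and every loss (Theorem 1). For positive powers of the distance in the Hasse diagram, the answer is the modular lattices (Theorem 2). For least squares under a cone order, it is the orthants (Theorem 3). Among finite label sets with a least and a greatest element, and with the distance itself as loss, those that decompose turn out to be exactly the tractable ones, unless P = NP (Theorem 4). For subspaces of a vector space over the rationals or a finite field, with unit weights, we obtain an algorithm that is also polynomial in the dimension (Theorem 5).

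The closest earlier work on partially ordered labels is that of Takhanov [15], who used the same violation graph to minimize the number of changed labels. He showed that this is polynomial for a total order on the labels, and NP-hard when the label order is part of the input. Theorem 4 determines the complexity for each *fixed* finite label set with a least and a greatest element, both for his loss and for every positive integer power of the distance. Vector labels with a coordinatewise order were studied by Sasabuchi et al. [14]. Modularity also marks the boundary of tractability in the minimum 0-extension problem [9, 11], which has distance costs between the variables instead of order constraints. Our polynomial cases use the general algorithms of Kolmogorov et al. [12] and Ivanyos et al. [10].

## 2 The isotonic regression with partially ordered labels

Let $(Y,\le)$ be a nonempty partially ordered set of *labels*. A *loss* is a function $\rho:Y\times Y\to[0,\infty)$ with $\rho(a,b)=0$ if and only if $a=b$. An *instance* is a finite partially ordered set $(X,\preceq)$ with labels $g:X\to Y$ and positive weights $w$. A function $f:X\to Y$ is *isotonic* if $x\preceq x'$ implies $f(x)\le f(x')$. An *isotonic regression*, or simply a regression, is an isotonic function that minimizes

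$$L(f)=\sum_{x\in X}w(x)\,\rho(g(x),f(x)).$$

It need not be unique. We write $L^*(X)$ for the infimum of $L$ over the isotonic functions. Every subset of $X$ is an instance with the induced order. Reversing the orders of both $X$ and $Y$ gives an equivalent problem, which we call the *dual*.

The *violation graph* has node set $X$, and an edge $(x,x')$ whenever

$$x\preceq x'\quad\text{and}\quad g(x)\not\le g(x').$$

Let $C_1,\dots,C_k$ be its connected components, ignoring directions. As in [4], an isolated node is called a *monotone point*. We say that $(Y,\rho)$

- is *additive* if $L^*(X)=\sum_i L^*(C_i)$ in every instance;
- *decomposes* if, in every instance, the regressions on $X$ are exactly the unions $f_1\cup\dots\cup f_k$, where $f_i$ is a regression on $C_i$.

The second property says that the components may be solved independently, however ties are broken.

An element $b$ *covers* $a$ if $a<b$ and nothing lies strictly between them. The Hasse diagram joins such pairs, and $d$ denotes shortest-path distance in this undirected graph. We consider the losses $d^p$, where $d^0$ stands for the 0/1 loss. We write $[a,b]=\{c:a\le c\le b\}$, and call $Y$ *bounded* if it has a least and a greatest element. We use three standard facts.

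**(F1)** A finite lattice is modular if and only if $a\vee b$ covers $a$ and $b$ whenever $a\ne b$ cover a common element, and dually [1].

**(F2)** A modular lattice of finite height has a strictly increasing rank function $r$ with $r(a)+r(b)=r(a\vee b)+r(a\wedge b)$, and $d(a,b)=r(a\vee b)-r(a\wedge b)$ [1].

**(F3)** A finite bounded partially ordered set is a lattice if any two elements that cover a common element have a join [2, Lemma 2.1].

## 3 Decomposition

A loss on a lattice has the *truncation property* if

$$\begin{aligned}
\rho(b,a\wedge u)&\le\rho(b,a) &&\text{whenever } b\le u \text{ and } a\not\le u,\\
\rho(b,a\vee l)&\le\rho(b,a) &&\text{whenever } b\ge l \text{ and } a\not\ge l.
\end{aligned}\tag{1}$$

It has the *strict* truncation property if these inequalities are strict. Truncating a fit between isotonic bounds on the data is a familiar device for real labels [13]. We apply it within each component.

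**Lemma 1.** *Let $Y$ be a lattice, finite or not. The truncation property implies that $(Y,\rho)$ is additive, and the strict truncation property implies that it decomposes.*

**Proof:** For $x$ in a component $C$, put

$$u(x)=\bigvee\{g(x'):x'\in C,\ x'\preceq x\},\qquad l(x)=\bigwedge\{g(x'):x'\in C,\ x\preceq x'\}.$$

Both functions are isotonic on $C$, and $l\le g\le u$. If $f$ is isotonic on $C$, then so is $\bar f=(f\wedge u)\vee l$, and $l\le\bar f\le u$. By (1), $L(\bar f)\le L(f)$. In the strict case, equality requires $\bar f=f$.

Now let $x\preceq y$ lie in different components. Take $x'\preceq x$ in the component of $x$, and $y'\succeq y$ in the component of $y$. Then $x'\preceq y'$, but $(x',y')$ is not an edge, so $g(x')\le g(y')$. It follows that $u(x)\le l(y)$.

Hence $\bar f_1\cup\dots\cup\bar f_k$ is isotonic on $X$ for any isotonic functions $f_i$ on the $C_i$. This gives $L^*(X)\le\sum_iL^*(C_i)$, and the reverse inequality follows by restriction. Consequently, a regression on $X$ restricts to a regression on each component. In the strict case every regression on a component equals its truncation, so any union of such regressions is isotonic and optimal. □

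For finite label sets these conditions are also necessary.

**Theorem 1.** *Let $Y$ be finite and let $\rho$ be any loss. The following are equivalent:*

1. *$(Y,\rho)$ is additive.*
2. *In every instance, every regression keeps the labels of all monotone points.*
3. *$Y$ is a lattice and $\rho$ has the truncation property.*

*Moreover, $(Y,\rho)$ decomposes if and only if $Y$ is a lattice and $\rho$ has the strict truncation property.*

**Proof:** Lemma 1 shows that (3) implies (1). Under (1), a regression is optimal on each component, and so has zero loss at each monotone point. Thus (1) implies (2).

Assume (2). We claim that if $A,B\subseteq Y$ satisfy $A\le B$ elementwise, then some $c$ satisfies $A\le c\le B$. We use induction on $|A|+|B|$, the case $A=B=\varnothing$ being trivial. By duality we may pick $a_0\in A$. Let $c'$ lie between $A\setminus\{a_0\}$ and $B$. Take points $x_a\prec z\prec y_b$ for $a\in A$ and $b\in B$, with labels $a$, $c'$ and $b$ respectively.

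The only possible violation is $(x_{a_0},z)$. Give $x_{a_0}$ so much weight that changing its label costs more than the constant function $a_0$ does. A regression $f$ then keeps the label of $x_{a_0}$, and by (2) it keeps those of the other $x_a$ and the $y_b$. So $c=f(z)$ proves the claim. Taking for $B$ the set of all upper bounds of $A$ shows that $A$ has a join. Dually it has a meet, and $Y$ is a lattice.

Next let $b\le u$ and $a\not\le u$, and put $c=a\wedge u$. Consider the order generated by $x_1\prec z\prec x_2$ and $z\prec x_3$, with the following data.

| point | $x_1$ | $z$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| label | $c$ | $b$ | $a$ | $u$ |
| weight | $W$ | $1$ | $W$ | $\varepsilon$ |

The point $x_3$ is monotone. For large $W$, a regression $f$ also keeps the labels of $x_1$ and $x_2$. Then $c\le f(z)\le a\wedge u=c$, so $L^*(X)=\rho(b,c)$. Comparison with the isotonic function $(c,a,a,a\vee u)$ gives

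$$\rho(b,c)\le\rho(b,a)+\varepsilon\rho(u,a\vee u).$$

Letting $\varepsilon\to0$ proves the first inequality in (1), and the second is dual. So (2) implies (3).

For the last assertion, sufficiency is Lemma 1. Conversely, decomposition implies (2), and hence (1) and (3). Suppose that $\rho(b,c)=\rho(b,a)$ in the instance above. By additivity, $(c,a,a)$ is a regression on $\{x_1,z,x_2\}$, which is a union of components. By decomposition, it remains isotonic when we add $f(x_3)=u$. This contradicts $a\not\le u$. The dual inequality is strict for the same reason. □

**Theorem 2.** *Let $Y$ be finite with connected Hasse diagram, and let $p>0$. Then $(Y,d^p)$ decomposes if and only if $Y$ is a modular lattice.*

**Proof:** The strict truncation property does not depend on $p>0$, so take $p=1$. In a modular lattice, (F2) gives $d(b,a)=r(a)+r(b)-2r(a\wedge b)$. If $b\le u$ and $a\not\le u$, then $(a\wedge u)\wedge b=a\wedge b$, and therefore

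$$d(b,a)-d(b,a\wedge u)=r(a)-r(a\wedge u)>0.$$

The other inequality is dual, and Lemma 1 applies.

Conversely, by Theorem 1, $Y$ is a lattice with the strict truncation property. Let $a\ne b$ be covered by a common element. They are incomparable, so $d(a,b)=2$. Taking $u=b$ gives $d(b,a\wedge b)<2$, so $b$ covers $a\wedge b$. By symmetry, so does $a$. Together with the dual statement, this is (F1). □

An equality in (1) can be turned into a failure of (1) by an arbitrarily small change of the loss, whereas finitely many strict inequalities are stable. So Theorem 2 also has a form that does not refer to ties: $Y$ is a modular lattice if and only if monotone points keep their labels for all losses sufficiently close to $d^p$.

For least squares with vector labels the regression is unique, and the answer is more restrictive.

**Theorem 3.** *Let $K\subseteq\mathbb R^m$ be a closed convex cone with $K\cap-K=\{0\}$. Order $Y=\mathbb R^m$ by $a\le b\Leftrightarrow b-a\in K$, and let $\rho(a,b)=\|a-b\|^2$. Then $(Y,\rho)$ decomposes if and only if $K$ is generated by an orthogonal basis.*

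**Proof:** If $K$ is generated by an orthogonal basis, the order is coordinatewise in orthonormal coordinates, and the strict truncation property is immediate.

For the converse, let $\pi$ be the projection onto $K^*=\{y:\langle y,k\rangle\ge0\text{ for all }k\in K\}$. By Moreau's decomposition, $\pi v-v$ is the projection of $-v$ onto $K$, and it is orthogonal to $\pi v$. Take $x_1\prec x_2$ with labels $v,0$ and weights $\theta,1-\theta$. Writing $f_i=f(x_i)$, we have

$$L(f)=\|\theta f_1+(1-\theta)f_2-\theta v\|^2+\theta(1-\theta)\|f_2-f_1+v\|^2.$$

The regression is therefore $f_1=v-(1-\theta)\pi v$ and $f_2=\theta\pi v$. By decomposition, adding a monotone point changes neither these values nor the label of the new point.

First add a point with label $v$ above $x_1$ only. Then $f_1\le v$, so $\pi v\in K$. Thus $K^*\subseteq K$, and $\pi v$ is an upper bound of $v$ and $0$. Next add instead a point above $x_2$ whose label $u$ is any upper bound of $v$ and $0$. Then $\theta\pi v\le u$, and letting $\theta\to1$ gives $\pi v\le u$. Hence $Y$ is a lattice and $\pi v=v\vee0$.

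If $e$ and $e'$ generate distinct extreme rays of $K$, then $e\wedge e'=0$, since this meet is a nonnegative multiple of both. So $\pi(e-e')=e-(e\wedge e')=e$, and Moreau's orthogonality gives $\langle e,e'\rangle=0$. The extreme rays generate $K$. They span $\mathbb R^m$ because $K$ contains $K^*$, which has nonempty interior. □

## 4 Complexity

Next we give the main result.

**Theorem 4.** *Fix a finite bounded partially ordered set $Y$ and an integer $p\ge0$, and let $\rho=d^p$. For rational weights, a regression can be computed in polynomial time if*

1. *$Y$ is a chain, or*
2. *$p=1$ and $Y$ is a modular lattice.*

*In all other cases computing $L^*(X)$ is NP-hard, even with unit weights.*

The hardness proof uses the standard method of simulating maximum cut by a submodular and a supermodular interaction [3]. The difficulty is to obtain both interactions from order constraints alone, with one label per point, in every remaining label set. We need two lemmas. In both, $Y$ and $\rho$ are as in Theorem 4.

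In a *restricted instance*, the weights are nonnegative integers and each point has a *range*. This is an interval of $Y$ in which its fitted value must lie. We require that some isotonic function respects all ranges.

**Lemma 2.** *Computing the minimum loss of a restricted instance reduces to computing $L^*$ for an instance with unit weights. The reduction takes time polynomial in the number of points and the largest weight.*

**Proof:** Let $M=|X|\max\rho+1$, and replace each weight $w$ by $Mw+1$. The old minimum is the integer part of the new minimum divided by $M$.

For each point $x$ with range $[a,b]$, add points $x^-\prec x\prec x^+$ with labels $a$ and $b$, and take the transitive closure. Give each new point a weight larger than the maximum possible loss on the old points. Every regression keeps the new labels, which enforces the ranges.

Finally, replace each point of weight $w$ by $w$ mutually incomparable copies of weight one, with the same label and the same relations to other points. An isotonic function lifts to the copies with the same loss. Conversely, selecting a copy of least loss for each point gives an isotonic function with no greater weighted loss. So the minimum is unchanged. □

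A *square* is a tuple $(o,a,b,j)$ in which $a\ne b$ cover $o$, and $j$ is a minimal upper bound of $a$ and $b$. If $Y$ is not a chain, it contains a square. Indeed, some element is covered by two others, and these have a common upper bound.

Fix a square and a positive integer $N$. An *A-switch* consists of two points $x\prec x'$, and a *B-switch* of two points $y\prec y'$, with the following data.

| point | range | label | weight | state 0 | state 1 |
|---|---|---|---|---|---|
| $x$ | $[o,a]$ | $a$ | $N\rho(b,j)$ | $o$ | $a$ |
| $x'$ | $[b,j]$ | $b$ | $N$ | $b$ | $j$ |
| $y$ | $[o,b]$ | $b$ | $N\rho(a,j)$ | $o$ | $b$ |
| $y'$ | $[a,j]$ | $a$ | $N$ | $a$ | $j$ |

Both states of an A-switch have loss $N\rho(b,j)$. Since $f(x)=a$ forces $f(x')=j$, every other feasible assignment has $f(x)=o$ and $f(x')\ne b$, and costs at least $N$ more. The B-switch is symmetric.

A *coupler* is one additional point $z$, related to an A-switch and a B-switch. Let $F(s,t)$ be its least loss, at unit weight, when the switches are in states $s$ and $t$. Its *strength* is

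$$\Delta=F(0,0)+F(1,1)-F(0,1)-F(1,0).$$

We use three types. Each is feasible in all four states.

**Type I, for any $c\in Y$.** The point $z$ has range $[o,j]$ and label $c$. It lies above $x,y$ and below $x',y'$. In the states $(0,0),(1,0),(0,1),(1,1)$, its value is forced to be $o,a,b,j$ respectively. The strength is

$$\Delta_c=\rho(c,o)+\rho(c,j)-\rho(c,a)-\rho(c,b).\tag{2}$$

**Type II, for $c\in[o,j]\setminus\{o,a,b,j\}$.** The point $z$ has range $[o,c]$ and label $c$, and lies below $x',y'$. By minimality of $j$, the label $c$ is not above both $a$ and $b$. By symmetry, say $b\not\le c$. If $s=0$, then $f(z)=o$ is forced, so $F(0,0)=F(0,1)$. Also $F(1,1)=0$, while $F(1,0)>0$ because $c\notin[o,a]$. The strength is negative.

**Type III, for a minimal upper bound $v\ne j$ of $a$ and $b$.** The point $z$ has label $v$, its range consists of all elements $\ge v$, and it lies above $x',y'$. Then $F(0,0)=0$. In each of the other three states the constraint is that $f(z)$ be an upper bound of $v$ and $j$. Such a bound exists and differs from $v$, so these three values of $F$ are equal and positive. The strength is negative.

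**Lemma 3.** *If neither case of Theorem 4 applies, then $Y$ or its dual has a square with one coupler of positive strength and one of negative strength.*

**Proof:** Note that $Y$ is not a chain, and that $d(a,b)=2$ and $d(o,j)\ge2$ in every square.

If $p=0$, take any square. By (2), $\Delta_a=1$ and $\Delta_o=-1$.

If $p\ge2$, take any square. Then $\Delta_o=d(o,j)^p-2>0$. If $[o,j]$ has more than four elements, there is a coupler of type II. Otherwise $j$ covers $a$, and $\Delta_a=2-2^p<0$.

Finally let $p=1$, so that $Y$ is not a modular lattice. Suppose first that $Y$ or its dual has a square in which $j$ does not cover both $a$ and $b$, say not $a$. Then $\Delta_a=d(a,j)-1>0$, and any $c$ strictly between $a$ and $j$ gives a coupler of type II.

In the remaining case, $j$ covers both $a$ and $b$ in every square of $Y$ and of its dual. Suppose that any two elements covering a common element had a unique minimal upper bound. This would be their join, so $Y$ would be a lattice by (F3), and modular by (F1). Hence there are squares $(o,a,b,j)$ and $(o,a,b,v)$ with $v\ne j$. The first has a coupler of type III. Both $j$ and $v$ cover $a$ and $b$, so $d(v,o)=d(v,j)=2$ and $\Delta_v=2+2-1-1>0$. □

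**Proof of Theorem 4:** We begin with the polynomial cases. A function $\varphi:Y^k\to\mathbb Q\cup\{\infty\}$ is *submodular* if $\varphi(\mathbf a\wedge\mathbf b)+\varphi(\mathbf a\vee\mathbf b)\le\varphi(\mathbf a)+\varphi(\mathbf b)$. Kolmogorov et al. [12, Section 3.2] prove that, on any finite lattice, the basic linear programming relaxation gives the exact minimum of a sum of submodular functions. For bounded arities this program has polynomial size.

An order constraint, with value $0$ when satisfied and $\infty$ otherwise, is submodular. So is a constraint that fixes a variable, and hence a minimizer can be found by fixing the variables one at a time. It remains to check that $\rho(c,\cdot)$ is submodular. On a chain every unary function is. In a modular lattice, $d(c,a)=2r(c\vee a)-r(c)-r(a)$, and

$$r(c\vee a)+r(c\vee b)=r(c\vee a\vee b)+r\big((c\vee a)\wedge(c\vee b)\big)\ge r(c\vee a\vee b)+r(c\vee(a\wedge b)).$$

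With (F2), this proves that $d(c,\cdot)$ is submodular.

For hardness, pass to the dual if necessary, and take a square with couplers of strengths $\Delta_+>0>\Delta_-$. These strengths are integers. We reduce from maximum cut in an unweighted graph $G=(V,E)$, which is NP-hard [7]. Orient the edges arbitrarily, and put $q=|E|\Delta_++1$. Construct a restricted instance as follows.

- For each $i\in V$, take an A-switch and a B-switch, with states $s_i$ and $t_i$. Join them by a negative coupler of weight $2q$.
- For each edge $(i,k)\in E$, join the A-switch of $i$ to the B-switch of $k$ by a positive coupler of weight $2$.

All relations go upwards through four layers: the points $x,y$, the couplers of types I and II, the points $x',y'$, and the couplers of type III. So they generate a partial order. Every choice of states is feasible, and the couplers can then be optimized independently.

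Write $[s\ne t]$ for the indicator of $s\neq t$. Since $2st=s+t-[s\ne t]$, a coupler of weight $2h$ and strength $\Delta$ contributes

$$\text{constant}+\lambda s+\mu t-h\Delta\,[s\ne t]$$

for certain integers $\lambda,\mu$. We cancel the linear terms by adding $\lambda$ to the weight of $x$ and $\mu$ to the weight of $y$. This adds $\lambda(1-s)+\mu(1-t)$ to the loss.

Choose $N$ larger than the sum of all $|\lambda|$ and $|\mu|$ plus the maximum possible total loss of the couplers. Then all weights are positive and polynomially bounded, and in an optimal solution every switch is in one of its two states. Up to a known constant, the minimum loss is therefore the minimum of

$$q|\Delta_-|\sum_{i\in V}[s_i\ne t_i]-\Delta_+\sum_{(i,k)\in E}[s_i\ne t_k].$$

By the choice of $q$, a minimizer has $s_i=t_i$ for all $i$. The minimum is thus $-\Delta_+$ times the size of a maximum cut. Lemma 2 completes the reduction. □

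**Corollary 1.** *Let $Y$ be finite and bounded, and let $\rho=d$. Unless P = NP, the isotonic regression can be computed in polynomial time if and only if it decomposes over the connected components of the violation graph.*

**Proof:** By Theorems 2 and 4, both statements say that $Y$ is a modular lattice. □

The linear program above grows with the number of labels. For subspaces this can be avoided. We first show that, in a modular lattice, only the violated pairs matter for the minimum loss.

**Lemma 4.** *Let $Y$ be a modular lattice of finite height and let $\rho=d$. Then*

$$L^*(X)=\min\sum_{x\in X}w(x)\big(r(\beta(x))-r(\alpha(x))\big),$$

*where the minimum is over $\alpha,\beta:X\to Y$ with $\alpha\le g\le\beta$ and $\alpha(x)\le\beta(x')$ for every edge $(x,x')$ of the violation graph.*

**Proof:** For isotonic $f$, the pair $\alpha=f\wedge g$, $\beta=f\vee g$ is feasible and has value $L(f)$.

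Conversely, a feasible pair satisfies $\alpha(x)\le\beta(x')$ for all $x\preceq x'$, since for a non-edge we have $\alpha(x)\le g(x)\le g(x')\le\beta(x')$. So $f(x')=\bigvee_{x\preceq x'}\alpha(x)$ is isotonic and satisfies $\alpha\le f\le\beta$. By (F2), $d(g(x),f(x))\le r(\beta(x))-r(\alpha(x))$ for every $x$. □

Now let $Y$ be the lattice of subspaces of $\mathbb F^m$, so that $d(a,b)=\dim(a+b)-\dim(a\cap b)$. Let the rows of $B_x$ be a basis of $g(x)$, and let the columns of $D_x$ be a basis of its annihilator $g(x)^\perp$. The *violation matrix* has block $\xi_{xx'}B_xD_{x'}$ in position $(x,x')$ if $x\preceq x'$, and a zero block otherwise. Here the $\xi_{xx'}$ are distinct indeterminates. The nonzero blocks correspond exactly to the edges of the violation graph.

By Fortin and Reutenauer [6], the *noncommutative rank* of a matrix $\sum_i\xi_iA_i$ is the minimum of $\operatorname{codim}U+\operatorname{codim}U'$ over all pairs of subspaces with $U^{\mathsf T}A_iU'=0$ for every $i$. Over the rationals or a finite field, a minimizing pair can be found in deterministic polynomial time [10].

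**Theorem 5.** *For subspace labels in $\mathbb F^m$, with $\rho=d$ and unit weights, $L^*(X)$ equals the noncommutative rank of the violation matrix. If $\mathbb F$ is $\mathbb Q$ or a finite field, a regression can be computed in time polynomial in $|X|$, $m$ and the bit length of the given bases.*

**Proof:** Each indeterminate occurs in only one block. The condition on $(U,U')$ therefore depends only on the projections of $U$ and $U'$ onto the row and column blocks. Replacing $U$ and $U'$ by the direct sums of these projections does not increase their codimensions.

The projections correspond to subspaces $\alpha(x)\subseteq g(x)$ and $\beta(x)^\perp\subseteq g(x)^\perp$. The condition for the block $(x,x')$ is then $\alpha(x)\subseteq\beta(x')$, and the sum of the codimensions is $\sum_x(\dim\beta(x)-\dim\alpha(x))$. Lemma 4 gives the equality, and its proof converts a minimizing pair into a regression. □

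In the terminology of Hamada and Hirai [8], Lemma 4 has turned the regression into a maximum vanishing subspace problem. For $m=1$ the labels are binary, and Theorem 5 becomes the known equality between distance to monotonicity and the size of a maximum matching in the violation graph [5].

## 5 Examples

Take the chain $x_1\prec x_2\prec x_3\prec x_4$ with unit weights and labels $\ell_1,\ell_2,\ell_3,\mathbb F^2$, where the $\ell_i$ are distinct lines in the plane. The violation graph is a triangle together with the monotone point $x_4$. After deleting zero rows and columns and rescaling the indeterminates, the violation matrix is

$$\begin{pmatrix}\xi_{12}&\xi_{13}\\0&\xi_{23}\end{pmatrix}.$$

Its noncommutative rank is 2. The function $(\{0\},\ell_2,\mathbb F^2,\mathbb F^2)$ attains this loss, and it keeps the label of $x_4$.

For a failure of the decomposition, let the labels be the rankings of four items, ordered by inclusion of their sets of inverted pairs. This is a lattice, and $d$ is the Kendall distance. Let $x_1\prec x_2$ and $x_3\prec x_2$, with the data in Table 1. The only violation is $(x_1,x_2)$.

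**Table 1.** An instance in which a monotone point must change its label.

| point | weight | $g$ | inverted pairs of $g$ | $f$ | inverted pairs of $f$ |
|---|---|---|---|---|---|
| $x_1$ | 10 | 1324 | 23 | 1324 | 23 |
| $x_2$ | 2 | 2143 | 12, 34 | 3214 | 12, 13, 23 |
| $x_3$ | 1 | 2143 | 12, 34 | 2134 | 12 |

Changing the label of $x_1$ costs at least 10. Keeping the labels of both $x_1$ and $x_3$ forces the value 4321 at $x_2$, at a cost of 8. The isotonic function $f$ in the table has loss $2\cdot3+1=7$. So every regression changes the label of the monotone point $x_3$.

Table 2 applies Theorems 2 and 4 to some fixed label sets. By Theorem 4, all of them are NP-hard under squared distance and under 0/1 loss.

**Table 2.** Decomposition and complexity for $\rho=d$.

| labels | decomposes | complexity |
|---|---|---|
| subsets of $k\ge2$ tags | yes | polynomial |
| partitions of 3 objects, by refinement | yes | polynomial |
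| partitions of $k\ge4$ objects, by refinement | no | NP-hard |
| rankings of $k\ge3$ items | no | NP-hard |

Finally, by Theorem 3, the least squares regression of symmetric matrices of size at least two does not decompose under the positive semidefinite order, because that cone has infinitely many extreme rays.

## 6 Conclusion

On a finite label set, the decomposition of [4] holds precisely when the labels form a lattice in which truncation strictly reduces the loss. For distance in the Hasse diagram this means modularity. On bounded label sets, modularity also separates the polynomial problems from the NP-hard ones.

Boundedness is needed for the latter statement. The three-element order with $o<a$ and $o<b$ is not a lattice, so it does not decompose. Its order relation is, however, closed under minimum and maximum in the linear arrangement $a,o,b$, so the regression is polynomial by [12]. We leave open the complexity for general finite label sets without a least or a greatest element.
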